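# THE GAP BETWEEN TAIL MINIMAXITY AND MINIMAXITY FOR LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

An observation $X$ in $R^p$, $p\ge 3$, has density $f(x-\theta)$, mean $\theta$ and known covariance matrix $\Sigma$. The loss is quadratic with positive definite matrix $Q$. Berger's estimator $\delta^c$ is tail minimax for $0<c<2(p-2)$, and the question is how much of this range must be given up to obtain minimaxity. For log-concave $f$ the amount is at most an absolute constant times $\kappa^{1/2}$, where $\kappa$ is the condition number of $Q\Sigma$. For large $\kappa$, the order $\min(\kappa^{1/2},p)$ is attained by independent exponential errors. For log-concave $f$ and $\kappa=1$, the amount is determined to within $O(p^{-1/3})$ by third and fourth moments, and its supremum over $f$ tends to $6+6\sqrt2$ as $p\to\infty$. The upper bound uses the thin-shell inequality of Chen and Klartag, and an explicit density gives the lower bound. Finally, every bounded density with four moments which is not elliptically symmetric admits a quadratic loss under which no $\delta^c$, $c>0$, is minimax.

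*Key words and phrases.* Minimax, tail minimax, location vector, log-concave density, James–Stein estimator, thin shell.

## 1. Introduction

Let $X=\theta+Z$ be observed, where $Z$ has a known density $f$ on $R^p$, $p\ge3$, with mean zero and covariance matrix $\Sigma$. The vector $\theta$ is to be estimated under the loss $(\delta-\theta)^tQ(\delta-\theta)$, with $Q$ positive definite. The best invariant estimator $X$ has constant risk and is minimax. Another estimator is therefore minimax when its risk nowhere exceeds that of $X$. Following Berger (1976a), it is *tail minimax* when this holds outside a compact set.

For a wide class of densities and losses, Berger constructed estimators $\delta^c$ which are tail minimax for $0<c<2(p-2)$. Under quadratic loss they are

$$
\delta^c(X)=\left(I-\frac{\min(X^t\Sigma^{-1}X,\,c)\,Q^{-1}\Sigma^{-1}}{X^t\Sigma^{-1}Q^{-1}\Sigma^{-1}X}\right)X. \tag{1.1}
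$$

When $Q=\Sigma=I$, this is the positive-part James–Stein estimator. Berger argued, largely from numerical work, that such estimators are usually close to minimax. He also stated, without proof, that $\delta^c$ is minimax once $c$ is small enough. To measure how far tail minimaxity can be improved to minimaxity, define

$$
c^*=\sup\{c\ge0:\ \delta^b\text{ is minimax for all }0\le b\le c\},\qquad g(f,Q)=2(p-2)-c^*.
$$

The quantity $g$ will be called the *gap*.

The gap is zero for normal errors (Berger (1976a, b)). For spherically symmetric densities, sufficient conditions for minimaxity were found by Strawderman (1974), Berger (1975), Brandwein and Strawderman (1978) and Brandwein (1979). Under squared error, those conditions already keep the gap bounded for spherical log-concave densities. Without spherical symmetry, Brown (1966) and Shinozaki (1984) improved on $X$ with estimators whose denominators contain an additional constant.

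The closest work appears to be Fathi, Goldstein, Reinert and Saumard (2022). They bound the risk of the James–Stein estimator by Stein's method, and show that it is asymptotically adaptive for isotropic log-concave errors. They also prove that it is minimax for $0<c<2p/a_+-4/a_-$ when the Hessian of $-\log f$ lies between $a_-I$ and $a_+I$. They do not determine the minimax range.

This paper treats all log-concave densities, with no symmetry, independence or smoothness assumed. Let $\kappa$ be the ratio of the largest to the smallest characteristic root of $Q\Sigma$. Theorem 1 shows that $g\le K\kappa^{1/2}$ for an absolute constant $K$. For $Q=\Sigma=I$, Theorem 2 shows that, uniformly in log-concave $f$,

$$
g(f,I)=v-2+\big\{9s^2+[(2-v)^+]^2\big\}^{1/2}+O(p^{-1/3}), \tag{1.2}
$$

where

$$
v=p^{-1}\operatorname{Var}|Z|^2,\qquad \mu=E[\,|Z|^2Z\,],\qquad s=p^{-1/2}|\mu|. \tag{1.3}
$$

Section 3 contains the examples which show that these results cannot be improved. The supremum of (1.2) over log-concave densities tends to $6+6\sqrt2\approx14.49$ as $p\to\infty$. The same constant is the limit of the largest amount by which the risk of a $\delta^c$, $0<c<2(p-2)$, can exceed the minimax risk $p$. Independent exponential errors are extremal for the thin-shell inequality, but they are not extremal here, since their gap tends to 12. They do show that the order $\kappa^{1/2}$ is correct. They also show, in every dimension $p\ge3$, that the statement about small $c$ is false. Indeed, every bounded density with four moments which is not elliptically symmetric violates that statement for some $Q$.

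Only quadratic loss is considered. The absolute constants are not evaluated, so the positive results concern large $p$, while the counterexamples for small $c$ apply to all $p\ge3$.

## 2. Theoretical results

This section bounds the gap for an arbitrary quadratic loss, and then evaluates it for squared error.

Some notation is needed first. Let $\Delta_c(\theta)$ be the risk of $\delta^c$ minus that of $X$. Write $\|W\|_k=(E|W|^k)^{1/k}$, and let $\operatorname{ch}_{\max}$ denote the largest characteristic root. The letter $K$ stands for a positive absolute constant which may change from line to line. The constant $K(k)$ depends only on $k$, and $K_1,K_2,K_3$ are fixed absolute constants.

**ASSUMPTIONS.**

1. $\Sigma=I$, and $A=Q^{-1}$ has $\operatorname{ch}_{\max}[A]=1$. Thus $\kappa^{-1}I\le A\le I$.
2. $f$ is log-concave.

*Discussion of Assumptions.*

1. This is a normalization. Replacing $X$ by $\Sigma^{-1/2}X$ and $Q$ by a positive multiple of $\Sigma^{1/2}Q\Sigma^{1/2}$ preserves the form (1.1), the gap and $\kappa$.

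2. Let $\mathcal F_n$ be the class of log-concave densities on $R^n$ with mean zero and identity covariance matrix. Three known facts about a vector $Z$ with density in $\mathcal F_n$ will be used.

   (F1) The orthogonal projection of $Z$ on an $m$-dimensional subspace has a density in $\mathcal F_m$ (Prékopa (1973)). Densities in $\mathcal F_m$ are bounded by a constant depending only on $m$ (Lovász and Vempala (2007)).

   (F2) If $P$ is a polynomial of degree at most 2, then $\|P(Z)\|_k\le K(k)\|P(Z)\|_2$ for all $k\geq 1$ (Bourgain (1991), Carbery and Wright (2001)).

   (F3) $\operatorname{Var}|Z|^2\le 8n$ (Chen and Klartag (2026), Theorem 1.1).

   Fact (F3) is the thin-shell inequality, first proved with an unspecified constant by Klartag and Lehec (2025). The value 8 matters only for the numerical constants below.

Define

$$
S=X^tAX,\qquad \Lambda=ES=\theta^tA\theta+\operatorname{tr}A,\qquad N=E|X|^2=|\theta|^2+p,
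$$

$$
U=|Z|^2-p,\qquad Y=Z^tX-p=\theta^tZ+U,\qquad D=|X|^2-N=2\theta^tZ+U.
$$

The variables $U$, $Y$ and $D$ have mean zero. With $r=\min(|X|^2,c)$, the estimator is $\delta^c=X-rAX/S$. Expanding the loss gives

$$
\Delta_c(\theta)=EH,\qquad H=\frac rS\,(r-2Z^tX)=\frac rS\,(r-2p-2Y). \tag{2.1}
$$

If $f$ is bounded and has four moments, as it does under Assumption 2, then Theorem 1 and Lemma 1 of Berger (1976a) apply. For fixed $c>0$ they give

$$
\Delta_c(\theta)=\frac{c\,\{c-2(p-2)\}}{\theta^tA\theta}+o(|\theta|^{-2})\qquad\text{as }|\theta|\to\infty. \tag{2.2}
$$

Hence $\delta^c$ is not minimax for $c>2(p-2)$, and $0\le g\le2(p-2)$.

**LEMMA 1.** *Under Assumptions 1 and 2, for all $\theta$ and all $k\ge1$,*

$$
\|S-\Lambda\|_k\le K(k)\Lambda^{1/2},\qquad \|U\|_k+\|Y\|_k+\|D\|_k\le K(k)N^{1/2}.
$$

*If $p\ge9$, then also $\big\||X|^{-2}\big\|_2\le K/N$.*

**PROOF.** Let $P_u$ be the projection on the span of the characteristic vectors of $A$ with roots exceeding $u$, so that $A=\int_0^1P_u\,du$. Apply (F1) and (F3) to $P_uZ$, and then the inequalities of Minkowski and Jensen, to obtain

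$$
\|Z^tAZ-\operatorname{tr}A\|_2\le\int_0^1(8\operatorname{tr}P_u)^{1/2}du\le(8\operatorname{tr}A)^{1/2}.
$$

Also $\|\theta^tAZ\|_2^2=\theta^tA^2\theta\le\theta^tA\theta$. This proves the first bound for $k=2$. The second bound for $k=2$ follows from $\|U\|_2^2\le8p$ and $\|\theta^tZ\|_2=|\theta|$. Fact (F2) extends both bounds to all $k$.

Now let $p\ge9$. The density of $(X_1,\dots,X_9)$ is bounded by an absolute constant, so $E|X|^{-8}\le K$. Markov's inequality with $k=8$ gives $P(|D|>N/2)\le KN^{-4}$. Therefore

$$
E|X|^{-4}\le4N^{-2}+\{E|X|^{-8}\,P(|D|>N/2)\}^{1/2}\le KN^{-2}.\qquad\square
$$

**THEOREM 1.** *There is an absolute constant $K_1$ such that, under Assumptions 1 and 2, $\delta^c$ is minimax for $0<c\le2p-K_1\kappa^{1/2}$. In particular, $g(f,Q)\le K_1\kappa^{1/2}$.*

**PROOF.** It suffices to treat $p$ larger than an absolute constant, since increasing $K_1$ makes the stated range empty for the other $p$. Fix $0<c\le2p$ and $\theta$, and put

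$$
m=\min(|X|^2/c,1),\qquad m_0=\min(N/c,1),\qquad w=m/S.
$$

Since $r/S=cw$ and $r\le c$, it follows from (2.1) that

$$
\Delta_c(\theta)/c\le(c-2p)Ew-2E[wY]. \tag{2.3}
$$

Note that $m_0\ge\frac12$, that $w\le\kappa|X|^{-2}$, and that

$$
|m-m_0|\le2|D|/N. \tag{2.4}
$$

When $c\ge N/2$, (2.4) holds because $|m-m_0|\le|D|/c$. When $c<N/2$, the left side is at most 1 and vanishes unless $|D|>N/2$.

By (2.4) and Lemma 1, $Em\ge\frac12-Kp^{-1/2}\ge\frac14$ for large $p$. The Schwarz inequality gives $(Em)^2\le E[m^2/S]\,ES\le\Lambda Ew$. Hence

$$
\Lambda^{-1}\le16\,Ew. \tag{2.5}
$$

Next write

$$
w=\frac{m_0}{\Lambda}+\frac{w(\Lambda-S)}{\Lambda}+\frac{m-m_0}{\Lambda}.
$$

The first term is constant and $EY=0$. Thus (2.4) and the Schwarz inequality yield

$$
|E[wY]|\le\frac{(Ew)^{1/2}}{\Lambda}\big\{E[wY^2(S-\Lambda)^2]\big\}^{1/2}+\frac{2E|DY|}{N\Lambda}.
$$

By Hölder's inequality and Lemma 1,

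$$
E[wY^2(S-\Lambda)^2]\le\kappa\,\big\||X|^{-2}\big\|_2\,\|Y\|_8^2\,\|S-\Lambda\|_8^2\le K\kappa\Lambda,
$$

and $E|DY|\le KN$. Together with (2.5), these bounds give

$$
|E[wY]|\le K(\kappa\,Ew/\Lambda)^{1/2}+K/\Lambda\le K\kappa^{1/2}Ew.
$$

Substitution in (2.3) completes the proof. $\square$

For the rest of this section $Q=I$, so that $\delta^c=(1-c/|X|^2)^+X$. The constant $K_1$ will be taken to be at least 20.

Recall the quantities in (1.3). The vector $\mu$ is the skewness vector of Móri, Rohatgi and Székely (1993), and its length was studied for log-concave densities by Eldan and Klartag (2011). Since $\mu^tZ$ is the projection of $U$ on the linear functions of $Z$,

$$
p(v-s^2)=\min_{b\in R^p}\|U-b^tZ\|_2^2,\qquad\text{and so}\qquad s^2\le v\le8. \tag{2.6}
$$

Define

$$
\Gamma(\theta)=\frac{2\{3\theta^t\mu+p(v-2)\}}{N},\qquad \eta=p^{-1/3}.
$$

The next lemma is an analogue of (2.2) which holds in the midrange of $\theta$.

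**LEMMA 2.** *Let $f\in\mathcal F_p$ and $Q=I$. If $p$ exceeds an absolute constant and $2p-K_1\le c\le2p$, then*

(a) $\Delta_c(\theta)<0$ *for* $|\theta|^2\le(1-\eta)p$;

(b) $\Delta_c(\theta)\le(c/N)\{c-2(p-2)+\Gamma(\theta)+Kp^{-1/2}\}$ *for all* $\theta$;

(c) $\Delta_c(\theta)\ge(c/N)\{c-2(p-2)+\Gamma(\theta)-Kp^{-1/2}\}$ *for* $|\theta|^2\ge(1+\eta)p$.

**PROOF.** Let $W$ be the event that $|D|\le\eta N/4$ and $|U|\le\eta N/4$. Since $\eta^2N\ge N^{1/3}$, Lemma 1 with $k=60$ gives $P(W^c)\le KN^{-10}$. Here $S=|X|^2$, so $|H|\le2p+2|Y|$ and $\|H\|_2\le KN$. Consequently

$$
E[\,|H|\,;W^c]\le KN^{-4}. \tag{2.7}
$$

Let $H_0=c(c-2p-2Y)/|X|^2$, which is the loss difference for the untruncated estimator. Clearly $H=H_0$ if $|X|^2\ge c$. If $|X|^2<c$, direct calculation shows that

$$
H=|\theta|^2-|Z|^2,\qquad H_0-H=\frac{c-|X|^2}{|X|^2}\,\big(c+|\theta|^2-|Z|^2\big). \tag{2.8}
$$

Suppose first that $|\theta|^2\le(1-\eta)p$. On $W$,

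$$
|X|^2\le(2-\eta)(1+\eta/4)p\le(2-\eta/2)p<c
$$

for large $p$. Then (2.8) gives $H\le-\eta p+\eta N/4\le-\eta p/2$ on $W$. With (2.7), this proves (a).

Now let $\theta$ be arbitrary. If $W$ occurs and $|X|^2<c$, then $3N/4\le|X|^2<2p$. This forces $|Z|^2\le p+N/4<5p/3<c$. It follows from (2.8) that $H\le H_0$ on $W$. If $|\theta|^2\ge(1+\eta)p$, then on $W$

$$
|X|^2\ge(2+\eta)(1-\eta/4)p\ge2p\ge c,
$$

so that $H=H_0$ on $W$.

It remains to evaluate $E[H_0;W]$. On $W$,

$$
H_0=\frac cN\,(c-2p-2Y)\Big(1-\frac DN+\rho\Big),\qquad 0\le\rho=\frac{D^2}{N|X|^2}\le\frac{2D^2}{N^2}.
$$

By Lemma 1 and $|c-2p|\le K_1$, we have $E[\,|c-2p-2Y|\,\rho\,;W]\le KN^{-1/2}$. The polynomial $\Pi=(c-2p-2Y)(1-D/N)$ satisfies $\|\Pi\|_2\le KN^{1/2}$, so $E[\,|\Pi|\,;W^c]\le KN^{-4}$. Finally,

$$
E[YD]=2|\theta|^2+3\theta^t\mu+pv,
$$

and hence

$$
E\Pi=c-2p+2E[YD]/N=c-2(p-2)+\Gamma(\theta).
$$

Thus $E[H_0;W]$ differs from $(c/N)E\Pi$ by at most $K(c/N)N^{-1/2}$. The error in (2.7) is of smaller order, and (b) and (c) follow. $\square$

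**THEOREM 2.** *Let $f\in\mathcal F_p$ and $Q=I$, and define*

$$
h(f)=v-2+\big\{9s^2+[(2-v)^+]^2\big\}^{1/2}.
$$

*There is an absolute constant $K_2$ such that $\delta^c$ is minimax for*

$$
0<c\le2(p-2)-h(f)-K_2p^{-1/3},
$$

*and is not minimax for any positive $c\ge2(p-2)-h(f)+K_2p^{-1/3}$. In particular, (1.2) holds.*

**PROOF.** Write $|\theta|=tp^{1/2}$. Then

$$
\Gamma(\theta)\le G(t)=\frac{2(3st+v-2)}{1+t^2},
$$

with equality when $\theta^t\mu=|\theta||\mu|$. The substitution $t=\tan(\phi/2)$ turns $G$ into $v-2+3s\sin\phi+(v-2)\cos\phi$, and $t\ge1$ into $\pi/2\le\phi<\pi$. Therefore

$$
\sup_{t\ge1}G(t)=h(f).
$$

By (2.6), $|G'|\le K$ and

$$
0\le h(f)\le6+6\sqrt2. \tag{2.9}
$$

Bounded values of $p$ are handled by increasing $K_2$ and using (2.2). Assume then that $p$ is large.

Let $c$ lie in the first range. If $c\le2p-K_1$, Theorem 1 applies. Otherwise, Lemma 2(a) covers $t^2\le1-\eta$. For $t^2>1-\eta$ we have $\Gamma(\theta)\le h(f)+K\eta$, so Lemma 2(b) gives $\Delta_c(\theta)\le0$ when $K_2$ is large enough.

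Let $c$ lie in the second range. By (2.2) it may be assumed that $c\le2p$. By (2.9), $c\ge2p-K_1$. Choose $t_0\ge1$ with $G(t_0)\ge h(f)-\eta$. Take $t=t_0+\eta$, and choose the direction of $\theta$ so that $\Gamma(\theta)=G(t)$. Then $t^2\ge1+\eta$ and $\Gamma(\theta)\ge h(f)-K\eta$. Lemma 2(c) gives $\Delta_c(\theta)>0$ when $K_2$ is large enough. $\square$

The same expansion controls the largest excess risk. Define

$$
\varepsilon(f)=\sup_{0<c<2(p-2)}\ \sup_\theta\ \Delta_c(\theta).
$$

**COROLLARY 1.** *Let $f\in\mathcal F_p$ and $Q=I$, with $p$ larger than an absolute constant. Then $\varepsilon(f)\le h(f)+Kp^{-1/3}$. If $v\ge2$, then also $\varepsilon(f)\ge h(f)-Kp^{-1/3}$.*

**PROOF.** By Theorem 1 and Lemma 2(a), only $c\ge2p-K_1$ and $t^2>1-\eta$ need be considered. In that case $c/N\le1+\eta$, and Lemma 2(b) gives the upper bound.

If $v\ge2$, then $h(f)=G(1)$. Apply Lemma 2(c) with $c=2(p-2)-\eta$, $t^2=1+\eta$ and $\theta^t\mu=|\theta||\mu|$. Since $c/N\ge1-K\eta$, the lower bound follows. $\square$

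## 3. Applications

The first two parts of this section concern squared error. The last part concerns losses with large $\kappa$.

### A. The worst log-concave density

The upper bound in (2.9) is approached only if $v$ is near 8 and $s^2$ is near $v$. By (2.6), the second requirement says that $|Z|^2$ is nearly a *linear* function of $Z$. Independent exponential errors have $v=8$, but only $s^2=4$.

The remedy is to use one coordinate to record the sum of squares of the others. Passing to an epigraph is a standard device in the study of log-concave functions. The point here is that a very flat paraboloid suffices, so the remaining coordinates stay close to exponential.

Let $\beta=p^{-1/3}$, and let $\xi=(\xi_1,\dots,\xi_p)^t$ have density proportional to

$$
\exp\Big(-\sum_{i=1}^px_i\Big)\quad\text{on the set}\quad\Big\{x_1>0,\ \dots,\ x_{p-1}>0,\ \ x_p>\beta\sum_{i<p}x_i^2\Big\}. \tag{3.1}
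$$

The set is convex, so the density is log-concave. Let $Z_1,\dots,Z_p$ be obtained by centering $\xi_1,\dots,\xi_p$ and orthonormalizing them in this order. The density $f_p$ of $Z$ belongs to $\mathcal F_p$.

**THEOREM 3.** *For the density $f_p$, both $v$ and $s^2$ equal $8+O(p^{-1/3})$. Consequently, for $Q=I$ and $p\to\infty$,*

$$
\sup_{f\in\mathcal F_p}g(f,I)=6+6\sqrt2+O(p^{-1/3}),\qquad \sup_{f\in\mathcal F_p}\varepsilon(f)=6+6\sqrt2+O(p^{-1/3}),
$$

*and $f_p$ attains both suprema to within $O(p^{-1/3})$.*

**PROOF.** Put $\zeta=\xi_p-\beta\sum_{i<p}\xi_i^2$. A change of variables in (3.1) shows that $\xi_1,\dots,\xi_{p-1},\zeta$ are independent. The variable $\zeta$ is standard exponential, and each $\xi_i$ with $i<p$ has density proportional to $\exp(-x-\beta x^2)$ on $(0,\infty)$.

Let $a$ and $\sigma^2$ be the mean and variance of $\xi_1$. Then $Z_i=(\xi_i-a)/\sigma$ for $i<p$. Since $0\le1-e^{-\beta x^2}\le\beta x^2$, the first four moments of $\xi_1$ are within $O(\beta)$ of those of the standard exponential. Thus $\sigma^2=1+O(\beta)$ and $EZ_1^4=9+O(\beta)$.

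Write $U=U'+(Z_p^2-1)$, where $U'=\sum_{i<p}(Z_i^2-1)$. Independence gives $\|U'\|_2^2=(p-1)(8+O(\beta))$. By (F1) and (F3), $\|Z_p^2-1\|_2\le\sqrt8$. Hence

$$
v=\|U\|_2^2/p=8+O(p^{-1/3}).
$$

Next, the relation $\sum_{i<p}\xi_i^2=(\xi_p-\zeta)/\beta$ shows that

$$
U'+\frac{\zeta-1}{\beta\sigma^2}
$$

is an affine function of $\xi$. It has mean zero, so it equals $b^tZ$ for some vector $b$. It follows from (2.6) that

$$
p(v-s^2)\le\Big\|Z_p^2-1-\frac{\zeta-1}{\beta\sigma^2}\Big\|_2^2\le K\beta^{-2}=Kp^{2/3}.
$$

This proves the first assertion, and shows that $h(f_p)=6+6\sqrt2+O(p^{-1/3})$. The rest follows from (2.9), Theorem 2 and Corollary 1. $\square$

Thus, in high dimensions, the positive-part James–Stein estimator is minimax for every $f\in\mathcal F_p$ when $c\le 2p-10-6\sqrt2-Kp^{-1/3}$. The constant $10+6\sqrt2$ cannot be lowered.

### B. Some standard densities

Theorem 2 gives the following limits as $p\to\infty$. Each density is centered and scaled to have covariance matrix $I$. Apart from the uniform, all are considered in Section 3 of Berger (1976a).

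| Density | $s$ | $v$ | Limit of the gap |
|---|---|---|---|
| Independent uniform | $0$ | $4/5$ | $0$ |
| Normal | $0$ | $2$ | $0$ |
| Proportional to $\exp(-\lvert x\rvert)$ | $0$ | $(4p+6)/(p+1)$ | $2$ |
| Independent double exponential | $0$ | $5$ | $3$ |
| Independent exponential | $2$ | $8$ | $12$ |

For the third density, the minimax bound quoted by Berger leaves an interval of length $4(p-2)/(p+1)$ undecided. Asymptotically, the lower half of that interval gives minimax estimators and the upper half does not.

The value 12 is the worst possible limit for independent log-concave coordinates. In that case $\mu_i=EZ_i^3$, and $|EZ_i^3|\le2$ by the one-dimensional case of Theorem 1.2 of Chen and Klartag (2026). Hence $s\le2$ and $h(f)\le12$.

### C. Ill-conditioned losses

It remains to show that the factor $\kappa^{1/2}$ in Theorem 1 is needed. Let $Z_i=\xi_i-1$, where the $\xi_i$ are now independent standard exponential variables. Let $e=p^{-1/2}(1,\dots,1)^t$ and

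$$
Q=I+(\kappa-1)ee^t. \tag{3.2}
$$

This loss is squared error together with an extra penalty on the error in the average coordinate.

**THEOREM 4.** *There is an absolute constant $K_3$ with the following property. For independent exponential errors and the loss (3.2), with any $p\ge3$ and any $\kappa\ge K_3$, the estimator $\delta^c$ is not minimax for any positive $c\ge2(p-2)-\kappa^{1/2}/K_3$. Hence*

$$
\min\{\kappa^{1/2}/K_3,\ 2(p-2)\}\le g(f,Q)\le\min\{K_1\kappa^{1/2},\ 2(p-2)\}.
$$

*If in addition $\kappa\ge4K_3^2p^2$, then no $\delta^c$ with $c>0$ is minimax.*

**PROOF.** Assume that $\kappa\ge2$. By (2.2) it suffices to consider $0<c\le2p$. Take $\theta=p^{1/2}(1+\kappa^{1/2})e$, and put

$$
T=\sum_i\xi_i,\qquad V=\sum_i(\xi_i-T/p)^2.
$$

Then $e^tX=(p\kappa)^{1/2}+Tp^{-1/2}$, and

$$
S=V+\{p^{1/2}+T(p\kappa)^{-1/2}\}^2\ge p,\qquad |X|^2\ge p\kappa\ge c.
$$

Thus $r=c$ with probability one. Also $p\le\Lambda\le5p$. Since $\theta^tZ=(1+\kappa^{1/2})(T-p)$, (2.1) becomes

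$$
\Delta_c(\theta)/c=(c-2p)E[1/S]-2E[U/S]-2(1+\kappa^{1/2})E[(T-p)/S]. \tag{3.3}
$$

The first term is at least $(c-2p)/p$. For the second, $EU=0$ and Lemma 1 give

$$
|E[U/S]|=\Big|E\Big[\frac{U(\Lambda-S)}{S\Lambda}\Big]\Big|\le\frac{\|U\|_2\,\|S-\Lambda\|_2}{p\Lambda}\le\frac Kp.
$$

For the third term, use the familiar integration by parts $E[(\xi_i-1)\psi]=E[\xi_i\,\partial\psi/\partial\xi_i]$ with $\psi=1/S$. The function $V$ is homogeneous of degree 2 in $\xi$, and $S-V$ is increasing in each $\xi_i$. Hence $\sum_i\xi_i\,\partial S/\partial\xi_i\ge2V$, and

$$
-E[(T-p)/S]\ge2E[V/S^2].
$$

Now $EV=p-1$, and $E[VS]\le ES^2\le Kp^2$ by Lemma 1. Jensen's inequality for the probability measure $V\,dP/EV$ yields

$$
E[V/S^2]\ge\frac{(EV)^3}{(E[VS])^2}\ge\frac1{Kp}.
$$

Inserting these three estimates in (3.3) gives

$$
p\,\Delta_c(\theta)/c\ge c-2p-K+\kappa^{1/2}/K.
$$

The right side is positive under the stated conditions if $K_3$ is large enough. The upper bound on $g$ follows from Theorem 1 and (2.2). $\square$

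The problem in Theorem 4 satisfies all the hypotheses of Corollary 4 of Berger (1976a). The statement in Section 3 of that paper, that the estimator of Corollary 4 is minimax for small $c$, therefore needs a further hypothesis.

The final theorem shows that the failure is not peculiar to the exponential density. It does not use log-concavity. Its first step is the characterization of spherical symmetry by vanishing regressions, for which see Eaton (1986).

**THEOREM 5.** *Let $p\ge3$, and let $f$ be a bounded density with mean zero and finite fourth moments. If $f$ is not elliptically symmetric, there is a positive definite $Q$ for which no $\delta^c$ with $c>0$ is minimax.*

**PROOF.** Normalize so that $\Sigma=I$. Then $f$ is not spherically symmetric, so its characteristic function has a nonzero tangential derivative on some sphere about the origin. Thus there are orthogonal unit vectors $e$ and $b$, and a real $\lambda$, such that $E[b^tZ\exp(i\lambda e^tZ)]\ne0$. The function

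$$
\psi(u)=E\Big[\frac{b^tZ}{1+(u+e^tZ)^2}\Big]
$$

has Fourier transform $\pi\exp(-|\lambda|)\,E[b^tZ\exp(i\lambda e^tZ)]$, so it is not identically zero. Changing the sign of $b$ if necessary, fix $u$ with $\psi(u)<0$.

Take

$$
A=ee^t+\kappa^{-1}(I-ee^t),\qquad\theta=ue+\kappa^{1/2}b,\qquad\kappa\ge8p.
$$

With $Z'=Z-(e^tZ)e$,

$$
S=(u+e^tZ)^2+|b+\kappa^{-1/2}Z'|^2.
$$

Let $W=\{|Z|\le\kappa^{1/2}/2\}$. On $W$, $S\ge\frac14$ and $|X|^2\ge\kappa/4\ge2p$. Everywhere, $S\ge|X|^2/\kappa$. Dropping the positive term $r^2/S$ in (2.1) therefore gives, for all $0<c\le2p$,

$$
\frac{\Delta_c(\theta)}{c\,\kappa^{1/2}}\ge-2E\Big[\frac{Z^tX}{\kappa^{1/2}S}\,;W\Big]-2\kappa^{1/2}E\Big[\frac{|Z|}{|X|}\,;W^c\Big]. \tag{3.4}
$$

The right side does not depend on $c$. Let $\kappa\to\infty$. By dominated convergence, the first term tends to $-2\psi(u)>0$.

Since $f$ is bounded and $p\ge3$, $E|X|^{-2}$ is bounded in $\theta$. Moreover,

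$$
\kappa E[\,|Z|^2;W^c]\le4E[\,|Z|^4;W^c]\to0.
$$

By the Schwarz inequality, the second term of (3.4) tends to zero. Hence, for one sufficiently large $\kappa$, $\Delta_c(\theta)>0$ for all $0<c\le2p$. Larger values of $c$ are excluded by (2.2). $\square$
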